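# BOOTSTRAPPING THE MODE: NECESSARY AND SUFFICIENT CONDITIONS ON THE BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a density on $\mathbb R^d$ is estimated from a kernel estimate with bandwidth $h$, and bootstrap samples are drawn from a kernel estimate with bandwidth $b$. The kernel is a smooth, symmetric, compactly supported density. The bandwidths are nonrandom, tend to zero, and satisfy $n\min(h,b)^d/\log n\to\infty$. For a density that is twice continuously differentiable near a well separated, nondegenerate mode, the bootstrap is shown to be consistent in probability if and only if $b/h\to\infty$ and an explicit nonrandom bias condition holds. The bias condition is automatic if $nh^{d+4}$ is bounded, or if the density has three continuous derivatives and $nh^{d+6}$ is bounded. Resampling from the empirical distribution reproduces the law of the estimate up to translation if and only if $nh^{d+4}\to\infty$. When $nh^{d+4}\to0$, it overstates the spread by the factor $2^{1/4}$. For small enough $h$ and $b$, the criterion $b/h\to\infty$ extends to flat and cusped modes of power type.

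*Key words and phrases:* Smoothed bootstrap, mode, kernel density estimates, bandwidth, Poisson approximation.

## 1. Introduction

Whether the bootstrap of Efron (1979) works for a functional of a density depends on how much one smooths before resampling. For the kernel estimate of the mode, introduced by Parzen (1962), this dependence was identified by Romano (1988a). The purpose of this paper is to determine it exactly.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$ and mode $\theta$. For a kernel $K$, write $K_h(x)=h^{-d}K(x/h)$, and let $K_0$ be the point mass at zero. Put

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_h=f*K_h,\qquad \hat f_{h,b}=\hat f_h*K_b,\qquad f_{h,b}=f_h*K_b .$$

Let $\hat\theta_h,\theta_h,\hat\theta_{h,b},\theta_{h,b}$ be maximizers of these four functions, with ties broken in any measurable way. A bootstrap sample consists of the points $X_i^*=X_{I_i}+b\varepsilon_i$, $i\le n$, where the $I_i$ are uniform on $\{1,\dots,n\}$, the $\varepsilon_i$ have density $K$, and all are independent. Thus $b>0$ means resampling from $\hat f_b$, and $b=0$ means resampling from the empirical distribution. Let $\hat f^*$ be the kernel estimate with bandwidth $h$ from this sample, and let $\theta^*$ be its maximizer.

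Romano (1988a, Theorem 2.2) treats $d=1$, with $f$ three times continuously differentiable near $\theta$, $f''(\theta)<0$, $nh^5/\log n\to\infty$ and $nh^7$ convergent. He shows that the law of $\theta^*-\hat\theta_b$ is strongly consistent for that of $\hat\theta_h-\theta$ if $b\to0$ and $nb^7/\log n\to\infty$, and that it is inconsistent if $b=h$. His condition on $b$ makes three derivatives of $\hat f_b$ consistent.

Later work has carried these ideas to other problems. Oversmoothed resampling is used by Härdle and Marron (1991) for regression curves, by Grund and Hall (1995) to choose a bandwidth for the mode, and by Ziegler (2001) for the peak of a regression function. Multivariate modes are bootstrapped by Genovese et al. (2016) and Chen (2018), conditional modes by Chen et al. (2016), and gradient lines by Arias-Castro and Qiao (2026). The consistency theorems known to us in this literature give sufficient conditions. They assume a nondegenerate peak, and a bandwidth large enough that the curvature is estimated consistently. Cube root estimators, including Chernoff's mode estimator, have a separate theory; see Léger and MacGibbon (2006), Sen et al. (2010) and Cattaneo et al. (2020). Confidence sets under shape constraints, without resampling, are given by Doss and Wellner (2019) and Paul and Kuchibhotla (2025).

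We consider all nonrandom bandwidths tending to zero with $nh^d/\log n\to\infty$, and the same for $b$ when it is positive. The kernel is compactly supported, and consistency is meant in probability. At a nondegenerate mode we obtain necessary and sufficient conditions throughout this range. In Romano's setting they reduce to

$$b/h\to\infty , \tag{1.1}$$

and (1.1) remains the exact condition when $nh^5$ is bounded or tends to zero. In particular, the bootstrap can succeed although not even the first derivative of $\hat f_b$ is consistent.

The small bandwidths require a different argument. There $\hat f^*$ has many competing local maxima, and the highest one is selected by an extreme value mechanism that averages out the roughness of $\hat f_b$. This argument uses no derivative of $f$, so it also covers flat and cusped peaks. One consequence, for $d=1$, is that the bandwidths $h\asymp n^{-1/7}$ and $b\asymp n^{-1/9}$ give a consistent bootstrap at every well separated smooth mode of finite order, whether or not $f''(\theta)=0$.

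Section 2 states the results, Section 3 gives some limiting coverage probabilities, and Section 4 contains the proofs.

## 2. Main results

Write $\mathcal L$ for law and $\mathcal L^*$ for law given the data. Set

$$J_n=\mathcal L(\hat\theta_h-\theta),\quad J_n^*=\mathcal L^*(\theta^*-\hat\theta_b),\qquad L_n=\mathcal L(\hat\theta_h-\theta_h),\quad L_n^*=\mathcal L^*(\theta^*-\hat\theta_{h,b}).$$

These are Romano's two pivots, and $J_n^*$ requires $b>0$. Let $\rho$ be the supremum distance between distribution functions on $\mathbb R^d$. It is unchanged by a common translation or positive rescaling, so no normalization is needed.

A sequence $h=h_n$ is *admissible* if $h\to0$ and $nh^d/\log n\to\infty$. Put $f_0=f(\theta)$. We say that $\theta$ is *well separated* if $\sup_{|x-\theta|>\delta}f(x)<f_0<\infty$ for every $\delta>0$. The assumptions are as follows.

**(A)** The mode is well separated, $f$ is $C^2$ near $\theta$, and $H=-\nabla^2f(\theta)$ is positive definite.

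**(A′)** The mode is well separated and $f_0-f(\theta+x)=q(x)+o(|x|^\alpha)$ as $x\to0$. Here $q$ is continuous, positive for $x\ne0$, and positively homogeneous of degree $\alpha>0$.

**(B)** $K$ is a probability density with $K(-x)=K(x)$. It vanishes outside the unit ball and has a Lipschitz gradient.

Note that (A) implies (A′), with $\alpha=2$ and $q(x)=x^\top Hx/2$.

**THEOREM 2.1.** *(Resampling with a free centering) Assume (A) and (B). Let $h$ be admissible and $0\le b\to0$. The following are equivalent.*

(a) *$\rho(L_n^*,L_n)\to0$ in probability.*

(b) *$\rho(\mathcal L^*(\theta^*-C_n),J_n)\to0$ in probability for some centering $C_n$, which may depend on the data and on $f$.*

(c) *$nh^{d+4}+b/h\to\infty$.*

*Moreover, $\rho(L_n^*,J_n)\to0$ in probability if and only if (c) holds and $(nh^{d+2})^{1/2}(\theta_h-\theta)\to0$.*

For $b=0$, the condition $nh^5/\log n\to\infty$ in Romano's Theorem 2.1 is thus replaced by the exact condition $nh^{d+4}\to\infty$. The next theorem is the main result.

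**THEOREM 2.2.** *(Resampling from a kernel density estimate) Assume (A) and (B), and let $h$ and $b$ be admissible. Put $D_n=\theta_{h,b}-\theta_b-\theta_h+\theta$. Then $\rho(J_n^*,J_n)\to0$ in probability if and only if*

$$b/h\to\infty\qquad\text{and}\qquad (nh^{d+2})^{1/2}D_n\to0. \tag{2.1}$$

*Furthermore:*

(i) *If $nh^{d+4}=O(1)$, then (2.1) is equivalent to $b/h\to\infty$.*

(ii) *The same is true if $f$ is $C^3$ near $\theta$ and $nh^{d+6}=O(1)$.*

(iii) *If $f$ is $C^5$ near $\theta$, then $D_n=h^2b^2(w+o(1))$ for a vector $w$ depending only on $f$ and $K$. If $w\neq0$, then (2.1) is equivalent to $b/h\to\infty$ and $nh^{d+6}b^4\to0$. In that case a valid $b$ exists if and only if $nh^{d+10}\to0$.*

To describe the small bandwidths, suppose $nh^{d+2\alpha}\to0$. With $\|\cdot\|$ the $L^2$ norm, define $u=u_n>0$ and $r=r_n$ by

$$u^2=\frac d\alpha\log\frac1{nh^{d+2\alpha}},\qquad r^{2\alpha}=\frac{f_0\|K\|^2}{nh^du^2}. \tag{2.2}$$

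Let $G_\tau$ be the law with density proportional to $e^{-q/\tau}$. Under (A) it is $N(0,\tau H^{-1})$. Put

$$\tau(\beta)=\left(1+\|K*K_\beta\|^2/\|K\|^2\right)^{1/2}\quad(0\le\beta<\infty),\qquad\tau(\infty)=1 .$$

**THEOREM 2.3.** *(Small bandwidths, flat and cusped modes) Assume (A′) and (B). Let $h$ be admissible with $nh^{d+2\alpha}\to0$, and let $0\le b=o(r)$.*

(i) *$(\hat\theta_h-\theta)/r\Rightarrow G_1$. If $b/h\to\beta\in[0,\infty]$, then $\mathcal L^*((\theta^*-\theta)/r)\Rightarrow G_{\tau(\beta)}$ in probability.*

(ii) *If $b/h\to\infty$, then $\rho(J_n^*,J_n)\to0$ in probability. Otherwise, statement (b) of Theorem 2.1 fails.*

*The condition $b=o(r)$ holds whenever $nb^{d+2\alpha}=O(1)$.*

**COROLLARY 2.1.** *Let $d=1$ and assume (B). Suppose the mode is well separated, $f$ is $C^\infty$ near $\theta$, and $f^{(j)}(\theta)\ne0$ for some $j\ge1$. If $h$ is admissible, $nh^7=O(1)$, $b/h\to\infty$ and $nb^9=O(1)$, then $\rho(J_n^*,J_n)\to0$ in probability.*

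*Remark 2.1.*

(1) All limit laws that arise have continuous marginals. Hence, when $\rho(J_n^*,J_n)\to0$ in probability, the intervals for a coordinate of $\theta$ formed from the quantiles of $J_n^*$ have asymptotically correct coverage.

(2) In Theorem 2.3(i), $\theta^*$ is centered at the true mode and not at an estimate. This is so even for $b=0$.

(3) The condition $b=o(r)$ cannot be weakened to $b=O(r)$ in general. An example follows the proof of Theorem 2.3.

**DISCUSSION.**

*2.1 Assumptions.* Romano's conclusions hold almost surely. His Theorem 2.1 allows kernels of unbounded support, and his Theorem 2.3 allows data-dependent bandwidths. We do not treat these three matters. As in his paper, $f$ is fixed.

*2.2 Choice of bandwidth.* At the rate $h\asymp n^{-1/7}$, which is optimal for three derivatives in one dimension (Romano (1988b)), Theorem 2.2 removes a logarithm from the condition on $b$ and shows that nothing more can be removed. For smaller $h$ the gain is polynomial. With $h=n^{-1/2}$, for instance, $b=n^{-1/2}\log n$ is valid.

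If (A′) holds with an unknown $q$ and an unknown $\alpha\ge\alpha_0$, then $b=n^{-1/(d+2\alpha_0)}$ and any admissible $h=o(b)$ are valid. The price of a small $h$ is a longer interval, as (2.2) shows.

## 3. Limiting coverage probabilities

Assume (A) and (B), and let $b=0$. Let $h$ be admissible with $nh^{d+4}\to0$. Fix a coordinate and a nominal level $1-\gamma$, and put $z=\Phi^{-1}(1-\gamma/2)$ and $v^2=(H^{-1})_{jj}$ for that coordinate $j$.

Since $\tau(0)=\sqrt2$, Theorem 2.3 shows that the two relevant quantiles of $\theta_j^*$ are $\theta_j\pm 2^{1/4}zvr+o_P(r)$. The percentile interval therefore has limiting coverage one. The basic interval is its reflection in the estimate. Up to $o_P(r)$, it covers when $2|\hat\theta_{h,j}-\theta_j|\le2^{1/4}zvr$. Its limiting coverage is thus $2\Phi(2^{-3/4}z)-1$, whatever $f$, $K$ and $d$ may be.

Table 1. Limiting coverage when $nh^{d+4}\to0$ (exact limits, not simulations).

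| Nominal level | 80% | 90% | 95% | 99% |
|---|---|---|---|---|
| $b=0$, basic | 0.554 | 0.672 | 0.756 | 0.874 |
| $b=0$, percentile | 1 | 1 | 1 | 1 |
| $b/h\to\infty$, $b\to0$, basic | 0.800 | 0.900 | 0.950 | 0.990 |

Léger and MacGibbon (2006) saw the same pattern of under- and overcoverage in simulations for Chernoff's estimator. Our limits require $u_n\to\infty$, and $u_n^2=O(\log n)$, so they may be approached slowly.

## 4. Proofs

Several devices below are borrowed. The Gaussian limit with parabolic drift at the critical bandwidth is in the spirit of Kim and Pollard (1990) and Mammen et al. (1992). The control of neighbouring high peaks follows the double sum method of Pickands (1969). The use of two independent resamples goes back to Hoeffding (1952); see also Bücher and Kojadinovic (2019).

Throughout, (A′) and (B) hold, $h$ is admissible, and $0\le b\to0$. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the resample. Positive constants $c,C$ may change from line to line.

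All the arguments apply along subsequences. We may therefore suppose that $nh^{d+4}$ and $\beta_n=b/h$ converge in $[0,\infty]$, the latter to $\beta$. Weak convergence to a continuous distribution function implies convergence in $\rho$, by Pólya's theorem. We also use Morrey's inequality: on a unit cube, for $p\ge2d$, the $\tfrac12$-Hölder constant of $y$ is at most $C\|\nabla y\|_{L^p}$.

### 4.1 Preliminaries

Let $m=\max(h,b)$. For nonrandom $x_n\to\theta$, define

$$Y_n(t)=(nm^d)^{1/2}(\hat f_{h,b}-f_{h,b})(x_n+mt),\qquad \tilde Y_n(t)=(h/m)^{d/2}Y_n(ht/m),$$

$$Y_n^*(t)=(nh^d)^{1/2}(\hat f^*-\hat f_{h,b})(x_n+ht).$$

Put $\bar K_\beta=K*K_\beta$. Let $Z_\beta$ be the centered stationary Gaussian field with covariance function $f_0\bar K_\beta*\bar K_\beta$, and let $Z_\infty=0$.

**LEMMA 4.1.**

(i) *For $Y=Y_n,\tilde Y_n,Y_n^*$, each moment of the $C^{1,1/2}$ norm of $Y$ on a unit cube is bounded, uniformly in $n$ and the cube. Also, $\sup_t|Y(t)|/(1+|t|)^\eta=O_P(1)$ for every $\eta>0$.*

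(ii) *$\sup|\hat f_{h,b}-f_{h,b}|$ and $\sup|\hat f^*-\hat f_{h,b}|$ are $o_P(1)$. The first statement also holds if $f$ is replaced by uniformly bounded densities $g_n$. In particular, $\hat\theta_{h,b}$ and $\theta^*$ tend to $\theta$ in probability.*

(iii) *The finite-dimensional laws of $\tilde Y_n$ converge to those of $Z_\beta$. The conditional ones of $Y_n^*$ converge in probability to those of $Z_0$. The law $\mathcal L^*(\nabla Y_n^*(0))$ converges in probability to $N(0,f_0\int\nabla K\nabla K^\top)$, and so does the law of $\nabla Y_n(0)$ when $b=0$.*

PROOF. (i) The estimate $\hat f_{h,b}$ has bandwidth $m$ and kernel $K*K_{\min(h,b)/m}$. This kernel vanishes outside the ball of radius 2, and its weak derivatives of order at most two are uniformly bounded. Since $f\le f_0$ and $nm^d\to\infty$, Rosenthal's inequality gives $E|\partial Y_n(t)|^p\le C_p$ for each such derivative $\partial$ and each $p\ge2$.

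For $Y_n^*$, the conditional Rosenthal inequality gives the bound $C_p(nh^d)^{-p/2}(W^{p/2}+W)$, where $W=nP^*(|X_1^*-x_n-ht|\le h)$. This $W$ is a sum of i.i.d. $[0,1]$-valued variables with total mean $O(nh^d)$, so the bound has bounded expectation. Integrate over the cube and apply Morrey's inequality. The weighted supremum is bounded by summing $p$-th moments over lattice cubes, with $p\eta>d$. The bounds pass to $\tilde Y_n$ because $h\le m$.

(ii) We use the relative deviation inequality for rectangles (Vapnik (1998), Chapter 4). For any law $P$ with empirical measure $P_n$, with probability at least $1-1/n$, every rectangle $R$ satisfies

$$|P_n(R)-P(R)|\le C\{(P(R)\log n/n)^{1/2}+\log n/n\}.$$

If $P$ gives mass $O(h^d)$ to every cube of side $2h$, the right side is $o(h^d)$ on subrectangles of such cubes. Approximating $K$ above and below by step functions then shows that $\sup|(P_n-P)*K_h|\to0$ in probability.

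This proves the first statement, since convolution with $K_b$ does not increase the supremum. It also shows that the empirical law gives mass $O(h^d)$ to all such cubes, with probability tending to one. The resampling law is a mixture of translates of the empirical law, so the same argument applies to it conditionally. Consistency of the modes follows from separation and the continuity of $f$ at $\theta$.

(iii) For bounded $\varphi$ with compact support, $h^{-d}E^*\varphi((x_n-X_1^*)/h)$ has mean tending to $f_0\int\varphi$ and variance $O(1/(nh^d))$. So the conditional covariances converge. The summands are $O((nh^d)^{-1/2})$, and Lindeberg's theorem applies. The unconditional statements follow in the same way. When $\beta=\infty$, part (i) gives $\tilde Y_n\to0$. ∎

**LEMMA 4.2.** *Assume (A). There are $c,\delta>0$ such that, for small $h,b\ge0$,*

$$f_{h,b}(\theta_{h,b})-f_{h,b}(\theta_{h,b}+x)\ge c|x|^2\qquad(|x|\le\delta). \tag{4.1}$$

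*Also, $\nabla^2f_{h,b}(x)\to-H$ as $(x,h,b)\to(\theta,0,0)$. Both $\theta_h-\theta$ and $\theta_{h,b}-\theta_b$ are $o(h)$. If $f$ is $C^3$ near $\theta$, then $D_n=o(h^2)$. If it is $C^5$, then $D_n=h^2b^2(w+o(1))$ for some $w$.*

PROOF. Separation gives $\theta_{h,b}\to\theta$, and continuity of $\nabla^2f$ gives the first two assertions. The point $\theta_{h,b}$ solves

$$\iint\nabla f(x-hy-bz)K(y)K(z)\,dy\,dz=0 .$$

If $f$ is $C^k$, the implicit function theorem shows that the solution $\Theta(h,b)$ is $C^{k-1}$ for real $h,b$ near zero. It is even in each argument, by the symmetry of $K$.

For $k=2$ we have $\partial_h\Theta(0,0)=0$, so $\Theta(h,b)-\Theta(0,b)=o(h)$. For $k=3$ this difference is $\tfrac12h^2\partial_h^2\Theta(0,0)+o(h^2)$, and the leading term cancels in $D_n$. For $k=5$, write $D_n=\int_0^h\int_0^b\partial_h\partial_b\Theta$. The integrand vanishes on both axes, which gives the result with $w=\tfrac14\partial_h^2\partial_b^2\Theta(0,0)$. ∎

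### 4.2 Large and critical bandwidths

In this subsection (A) holds and $x_n=\theta_{h,b}$. Put $s=(nh^{d+2})^{-1/2}$ and $\Sigma=f_0H^{-1}(\int\nabla K\nabla K^\top)H^{-1}$. The matrix $\Sigma$ is nonsingular, since $K$ has compact support.

**PROPOSITION 4.1.** (i) *If $nm^{d+4}\to\infty$, then*

$$\hat\theta_{h,b}-\theta_{h,b}=(nm^{d+2})^{-1/2}\{H^{-1}\nabla Y_n(0)+o_P(1)\}.$$

(ii) *If $nh^{d+4}\to\infty$, then $(\hat\theta_h-\theta_h)/s\Rightarrow N(0,\Sigma)$, and $\mathcal L^*((\theta^*-\hat\theta_{h,b})/s)\Rightarrow N(0,\Sigma)$ in probability.*

PROOF. Let $t_n=(\hat\theta_{h,b}-x_n)/m$. By Lemma 4.1 and (4.1), with probability tending to one,

$$c(nm^{d+4})^{1/2}|t_n|^2\le Y_n(t_n)-Y_n(0)\le O_P(1)(1+|t_n|).$$

Hence $t_n=o_P(1)$, and so $\nabla Y_n(t_n)=\nabla Y_n(0)+o_P(1)$. The equation $\nabla\hat f_{h,b}(\hat\theta_{h,b})=0$ reads

$$\nabla Y_n(t_n)=(nm^{d+2})^{1/2}(H+o_P(1))\,mt_n ,$$

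which proves (i).

For (ii), apply the same argument to $\hat f^*$ on the scale $h$. It gives

$$(\theta^*-x_n)/s=H^{-1}\{\nabla\tilde Y_n(0)+\nabla Y_n^*(0)\}+o_P(1).$$

Since $s\nabla\tilde Y_n(0)=(nm^{d+2})^{-1/2}\nabla Y_n(0)$, subtracting (i) leaves $H^{-1}\nabla Y_n^*(0)+o_P(1)$. Now use Lemma 4.1(iii). ∎

**PROPOSITION 4.2.** *Suppose $(nh^{d+4})^{1/2}\to\kappa\in(0,\infty)$. Then $(\hat\theta_h-\theta_h)/h$ has a limit law with continuous marginals. If $\beta=\infty$, then $\mathcal L^*((\theta^*-\theta_{h,b})/h)$ converges in probability to the same law. If $\beta<\infty$, statement (b) of Theorem 2.1 fails.*

PROOF. *Step 1: the limits.* Let $\mathbb B$ be the separable Banach space of continuous functions with $y(t)=o(|t|)$ at infinity, normed by $\sup|y(t)|/(1+|t|)$. By Lemma 4.1(i) and the Arzelà–Ascoli theorem, $\tilde Y_n$ and $Y_n^*$ are tight in $\mathbb B$. Hence $\tilde Y_n\Rightarrow Z_\beta$, and $\mathcal L^*(Y_n^*)\Rightarrow\mathcal L(Z_0)$ in probability.

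A continuous Gaussian process on $\mathbb R^d$ whose increments have nonzero variance almost surely does not attain its supremum twice (Kim and Pollard (1990), Lemma 2.6). So for $y\in\mathbb B$, the function $y+Z_0-\kappa q$ has a unique maximizer almost surely. Let $\Lambda(y)$ be its law.

With probability tending to one, $(\theta^*-x_n)/h$ maximizes $\tilde Y_n+Y_n^*-q_n$ over $|t|\le\delta/h$, where

$$q_n(t)=(nh^d)^{1/2}\{f_{h,b}(x_n)-f_{h,b}(x_n+ht)\}.$$

By Lemma 4.2, $q_n\to\kappa q$ locally uniformly, and $q_n(t)\ge c|t|^2$ on this ball. So if $y_n\to y$ in $\mathbb B$ and $y-\kappa q$ has a unique maximizer, the maximizers of $y_n-q_n$ converge to it. For the same reason $\Lambda$ is weakly continuous.

Apply the extended continuous mapping theorem, first given the data and then to the pair $(\tilde Y_n,\mathcal L^*(Y_n^*))$. It shows that $\mathcal L^*((\theta^*-x_n)/h)$ converges in distribution, as a random measure, to $\Lambda(Z_\beta)$. Similarly, $(\hat\theta_h-\theta_h)/h\Rightarrow\Lambda(0)$.

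*Step 2: $\Lambda(0)$ charges no hyperplane.* The Gaussian field $\nabla Z_0$ has increments of variance $O(|t-t'|^2)$. It is therefore locally Hölder with some exponent $\chi\in(1-1/d,1)$. Cover a bounded part of a hyperplane by $O(\epsilon^{1-d})$ balls of radius $\epsilon$. On the event that the Hölder constant is at most $C$, a zero of $\nabla(Z_0-\kappa q)$ in a ball forces this gradient to be $O(\epsilon^\chi)$ at the center. That has probability $O(\epsilon^{d\chi})$. Sum over the balls, let $\epsilon\to0$, and then let $C\to\infty$.

*Step 3: failure when $\beta<\infty$.* Choose an open cube $D$ centered at zero such that $\Lambda(0)$ gives mass at most $1/4$ to every translate of $D$. The function $R=\bar K_\beta*\bar K_\beta$ has compact support and a unique maximum at zero. Hence $\Lambda(\lambda R)(D)>3/4$ for large $\lambda$.

Now $\lambda R$ lies in the reproducing kernel space of $Z_\beta$, and therefore in its support. The set $\{y:\Lambda(y)(D)>3/4\}$ is open, so it has positive probability under $Z_\beta$. Thus, with probability bounded away from zero, the conditional law of $\theta^*$ gives mass more than $3/4$ to a translate of $hD$. But $J_n$ gives mass at most $1/4+o(1)$ to every such translate. On this event, $\rho\ge2^{-d}(1/2-o(1))$ for every centering. ∎

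### 4.3 Small bandwidths

Now assume only (A′), with $nh^{d+2\alpha}\to0$. Put $N=(r/h)^d$, and let $\mu=\mu_n$ satisfy $\mu/(nh^d)\to f_0$. By (2.2) and admissibility,

$$u\to\infty,\qquad\log N\sim u^2/2,\qquad u^2=o(\mu). \tag{4.2}$$

We first study two stationary Poisson models. A *family* has a position $x\in\mathbb R^d$ and finitely many *members*. The members are points of $\mathbb R^d$, each of colour 1 or 2.

- In Model I, the only member is $x$ itself, and only colour 1 is used.
- In Model II, independently for each colour, there is a Poisson(1) number of members $x+\beta_n\varepsilon$. The $\varepsilon$ are independent with density $K$.

Model I will describe the sample, and Model II a pair of resamples. Let $\nu$ be the measure on families that gives the position Lebesgue measure and the members the law just described.

Let $\phi_{k,t}$ be the sum of $K(t-y)$ over the members $y$ of colour $k$. Then

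$$\int\phi_{k,t}\,d\nu=1,\qquad\int\phi_{k,t}\phi_{l,t'}\,d\nu=1\{k=l\}(K*K)(t-t')+\Gamma(t-t'),$$

where $\Gamma=0$ in Model I and $\Gamma=\bar K_{\beta_n}*\bar K_{\beta_n}$ in Model II. Put $\sigma^2=\|K\|^2+\Gamma(0)$, which lies between $\|K\|^2$ and $2\|K\|^2$. Since $\Gamma\le\Gamma(0)$, for every $\delta>0$ there is a $\varrho\in(0,1)$, not depending on $n$, with

$$\int\phi_{k,t}\phi_{l,t'}\,d\nu\le\varrho\sigma^2\qquad\text{if }k\ne l\text{ or }|t-t'|\ge\delta. \tag{4.3}$$

In Model I we also allow the kernel $K*K_{\gamma_n}$, with $\gamma_n\to0$, in place of $K$. All that will be used is that the kernel is a uniformly Lipschitz density, supported in the ball of radius 2 and tending uniformly to $K$.

Set $\Delta=\sigma\sqrt\mu/u$, so that $\Delta\to\infty$ and $\Delta/\mu\to0$. Under $P_a$, for $a\le\mu/\Delta$, the families form a Poisson process with intensity $(\mu-a\Delta)\nu$. Define

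$$U(\phi)=\frac1{u\sqrt\mu}\Big(\sum_{\text{families}}\phi-\mu\int\phi\,d\nu\Big),\qquad T^k(t)=U(\phi_{k,t}/\sigma),\qquad T^k(B)=\sup_{t\in B}T^k(t).$$

Call $\phi$ *local* if $|\phi|\le C\xi_A$, where $\xi_A$ is the number of members in some set $A$ of volume at most $C$. We have

$$\int\xi_A^3e^{\xi_A}\,d\nu\le C|A|,$$

uniformly in $\beta_n$. This is clear in Model I. In Model II, given the position, $\xi_A$ is Poisson with a mean that is at most 2 and integrates to $2|A|$.

Apply the exponential formula for Poisson processes and expand in $u/\sqrt\mu\to0$. Uniformly in local $\phi$ and in $-C\le a\le\mu/\Delta$, this gives

$$\log E_ae^{u^2U(\phi)}=-a\sigma\int\phi\,d\nu+\Big(1-\frac{a\Delta}\mu\Big)\frac{u^2}2\int\phi^2d\nu+o(u^2). \tag{4.4}$$

**LEMMA 4.3.** *Let $W$ be a subset of a product of two unit cubes. For $w=(t,t')\in W$, let $\phi_w=c_1\phi_{k,t}+c_2\phi_{l,t'}+\psi$, with $c_1,c_2$ bounded and $\psi$ local. Uniformly in these choices and in $-C\le a\le\mu/\Delta$,*

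$$\log E_a\sup_we^{u^2U(\phi_w)}\le\sup_w\Big\{-a\sigma\int\phi_w\,d\nu+\frac{u^2}2\int\phi_w^2\,d\nu\Big\}+o(u^2).$$

PROOF. The function $x\mapsto\exp(x^{1/p})$ is convex for $x\ge(p-1)^p$. So Jensen's inequality gives $\exp\|F\|_{L^p(B)}\le e^p\int_Be^{|F|}$ on a unit cube $B$. The derivatives of $\phi_{k,t}$ in $t$ are local and have $\nu$-integral zero. Hence, by (4.4),

$$E_a\exp(u^2\|\nabla T^k\|_{L^{2d}(B)})\le e^{Cu^2}.$$

Let $\omega$ be the oscillation of $w\mapsto U(\phi_w)$ over distances at most $1/u$. Morrey's inequality gives $E_ae^{pu^2\omega}\le e^{Cu^2}$ with $p=c\sqrt u\to\infty$.

Take a $1/u$-net of $W$, with $u^{O(1)}$ points. The supremum over $W$ is at most $e^{u^2\omega}$ times the maximum over the net. Apply Hölder's inequality with exponents $p$ and $p/(p-1)$, bound the maximum by a sum, and use (4.4). ∎

The next lemma gives the ratios of exceedance probabilities, which is all we need. Let $Q=[0,1]^d$.

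**LEMMA 4.4.** *Let $v_n\to1$ and $p_n(a)=P_a(T^1(Q)\ge v_n)$.*

(i) *For fixed $v>0$, $\log P_0(T^1(Q)\ge v)\sim-v^2u^2/2$. In particular, $\log p_n(0)\sim-u^2/2$.*

(ii) *$p_n(a)/p_n(0)\to e^{-a}$ for each real $a$. For large $n$, $p_n(a)\le e^{-a/2}p_n(0)$ for all $0\le a\le\mu/\Delta$.*

(iii) *$P_0(T^1(Q)>v_n)\sim p_n(0)$.*

(iv) *Let $a$ be fixed and $\log R_n=o(u^2)$. Summing over $j\in\mathbb Z^d$ with $|j|\le R_n$ and over colours $k$, with $(j,k)\ne(0,1)$,*

$$\sum P_a\big(T^1(Q)\ge v_n,\ T^k(Q+j)\ge v_n\big)=o(p_n(0)).$$

PROOF. (i) The upper bound follows from Lemma 4.3 and Markov's inequality. The lower bound follows from (4.4) and the Gärtner–Ellis theorem, applied to $T^1(0)$.

(ii) Let $\mathcal E=\{T^1(Q)\ge v_n\}$. Let $\psi$ be the indicator that a family has a member of colour 1 in $[-2,3]^d$. Then $\pi=\int\psi\,d\nu\le5^d$, however large $\beta_n$ is, and $\mathcal E$ depends only on the families with $\psi=1$. If $S$ is their number, the likelihood ratio of $P_a$ to $P_0$ on these families is

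$$\ell_a=(1-a\Delta/\mu)^Se^{a\Delta\pi}.$$

Put $V=\sigma U(\psi)=(\Delta/\mu)(S-\mu\pi)$. Then $\ell_a\le e^{-aV}$. For fixed $a$, because $\Delta^2/\mu\to0$, we also have $\ell_a=\exp(-a_nV+o(1))$, where $a_n\to a$ and the $o(1)$ are nonrandom.

Fix $\lambda\in(-1,1)$, and let $\phi_t=(1-\lambda)\phi_{1,t}/\sigma+\lambda\sigma\psi$ for $t\in Q$. Since $\psi\phi_{1,t}=\phi_{1,t}$,

$$\int\phi_t^2\,d\nu=1-\lambda^2+\lambda^2\sigma^2\pi\le1+C\lambda^2 .$$

On $\mathcal E$ we have $\sup_tU(\phi_t)\ge1+\lambda(V-1)+o(1)$. Lemma 4.3 and (i) therefore give

$$E_0\big[e^{\lambda u^2(V-1)}\mid\mathcal E\big]\le\exp\{(C\lambda^2+o(1))u^2\}.$$

Use this for both signs of $\lambda$, together with Jensen's inequality. For fixed $\lambda\in(0,1)$ and large $n$, we get

$$E_0\big[e^{x(V-1)}\mid\mathcal E\big]\le e^{2C\lambda|x|}\qquad(|x|\le\lambda u^2). \tag{4.5}$$

Since $\lambda$ is arbitrary, the left side has upper limit at most one along any bounded sequence of $x$. By the Cauchy–Schwarz inequality, its values at $x$ and $-x$ have product at least one, so it tends to one. Hence

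$$p_n(a)/p_n(0)=E_0[\ell_a\mid\mathcal E]\to e^{-a}.$$

Now fix $\lambda$ with $2C\lambda\le1/2$. For $0\le a\le\lambda u^2$, the stated inequality follows from $\ell_a\le e^{-aV}$ and (4.5). For $a>\lambda u^2$, Lemma 4.3 gives directly

$$p_n(a)\le e^{-a-u^2/2+o(u^2)}\le e^{-a/2}p_n(0).$$

The whole argument also applies to the event $\{T^1(Q)>v_n\}$.

(iii) For $a>0$, obtain $P_{-a}$ from $P_0$ by adding an independent process of intensity $a\Delta\nu$. At a maximizer of the original field on $Q$, the added sum has conditional mean $a\Delta$ and variance $a\Delta\sigma^2$. It is therefore positive with conditional probability at least $1-\sigma^2/(a\Delta)$, which tends to one. Thus

$$(1-o(1))\,p_n(0)\le P_{-a}(T^1(Q)>v_n)\sim e^aP_0(T^1(Q)>v_n).$$

Let $a\downarrow0$.

(iv) Let $B,B'$ be subsets of unit cubes. Suppose that $k\ne l$, or that $B$ and $B'$ are at distance at least $\delta$. Apply Lemma 4.3 to $(\phi_{k,t}+\phi_{l,t'})/((1+\varrho)\sigma)$, using (4.3). It gives

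$$P_a(T^k(B)\ge v_n,\ T^l(B')\ge v_n)\le e^{-u^2/(1+\varrho)+o(u^2)}\le e^{-c_\delta u^2}p_n(0). \tag{4.6}$$

This disposes of all terms except the boundedly many with $k=1$ and $Q+j$ adjacent to $Q$.

Let $1/\delta$ be an even integer. Let $p'$ be the $P_a$-probability that $T^1$ reaches $v_n$ on a given cube of side $\delta$. The cube $Q$ contains $(2\delta)^{-d}$ such cubes at mutual distances at least $\delta$. By Bonferroni's inequality, (4.6) and (ii),

$$(2\delta)^{-d}p'\le(e^{-a}+o(1))p_n(0).$$

The boundary layer of $Q$ of width $\delta$ is a union of at most $2d\delta^{1-d}$ such cubes. So an exceedance in the layer has probability at most $(C\delta+o(1))p_n(0)$. The rest of $Q$ is at distance at least $\delta$ from $Q+j$, and (4.6) applies to it. Let $\delta\to0$. ∎

We return to the sample. Let $g_n$ be densities, and let $x_n\to\theta$ and $c_n\to f_0$. Put

$$q_n(t)=r^{-\alpha}\{c_n-g_n(x_n+rt)\}.$$

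We say that $g_n$ satisfies **(C)** with limit $\bar q$ if the following three conditions hold.

- $q_n\to\bar q$ locally uniformly, with $\bar q$ continuous.
- For some $c,C,\delta>0$ and all large $n$, $q_n(t)\ge c|t|^\alpha-C$ on $|t|\le\delta/r$.
- $\limsup_n\sup_{|x-\theta|>\epsilon}g_n(x)<f_0$ for every $\epsilon>0$.

By (A′), $g_n=f$ satisfies (C) with $x_n=\theta$, $c_n=f_0$ and limit $q$.

**PROPOSITION 4.3.**

(i) *Let $g_n$ satisfy (C), and let $\hat\theta$ be the kernel mode with bandwidth $h$ from $n$ observations with density $g_n$. Then $(\hat\theta-x_n)/r$ converges weakly to the law with density proportional to $e^{-\bar q}$. The kernel may be $K$, or $K*K_{\gamma_n}$ with $\gamma_n\to0$.*

(ii) *If $\log(1+\beta_n)=o(u^2)$, then $\mathcal L^*((\theta^*-\theta)/r)\Rightarrow G_{\tau(\beta)}$ in probability. If also $\beta=\infty$, then $\hat\theta_b$ and $\hat\theta_{h,b}$ are $\theta+o_P(r)$.*

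(iii) *Suppose $\log\beta_n\ge cu^2$ for some $c>0$, and that $g_n=f_b$ satisfies (C). Then $\mathcal L^*((\theta^*-x_n)/r)$ converges in probability to the law in (i). If $\bar q=q$, then $\hat\theta_b$ and $\hat\theta_{h,b}$ are $x_n+o_P(r)$.*

PROOF. We prove (i) and the first part of (ii) together. For (ii), take $g_n=f$, draw two conditionally independent resamples, and note that $h+b=o(r)$ by (4.2). For (i), read $b=\beta_n=0$ in Steps 1–3.

*Step 1: reduction to the Poisson models.* By Lemma 4.1(ii), there is a sequence $\delta_n\to0$, with $r=o(\delta_n)$, such that the modes in question lie within $\delta_n$ of $x_n$ with probability tending to one.

The total variation distance between the binomial $(n,p)$ and Poisson $(np)$ laws is at most $p$ (Barbour and Hall (1984)). So the observations within $2\delta_n$ of $x_n$ can be coupled, with probability tending to one, to a Poisson process of intensity $ng_n$.

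These observations form a fraction $o_P(1)$ of the sample. A second use of the same bound, given the data, replaces the numbers of times they are drawn in the two resamples by independent Poisson(1) variables.

Map $x$ to $(x-x_n)/h$ and put $\mu=nh^dc_n$. We obtain Model I in case (i) and Model II in case (ii), except that the intensity at position $x$ is now $\mu-\Delta a_n(hx/r)$, where

$$a_n=\frac{nh^dr^\alpha}{\Delta}\,q_n=\frac{\|K\|}{\sigma}\Big(\frac{f_0}{c_n}\Big)^{1/2}q_n\ \longrightarrow\ \bar q/\tau .$$

Here $\tau=1$ in case (i). In case (ii), $\tau=\tau(\beta)$, because $\|K*K_\beta\|$ is continuous in $\beta$ and vanishes at infinity, by Plancherel's theorem.

Keep only the cubes $Q+j$ that meet the ball of radius $\delta_n/h$. With probability tending to one, the $k$-th rescaled mode lies in a cube that maximizes $T^k(Q+j)$ among these.

*Step 2: single cubes.* Let $\bar F(v)=P_0(T^1(Q)>v)$, and put

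$$\zeta_j^k=N\bar F(T^k(Q+j)),\qquad t_j=hj/r .$$

For $z>0$, let $v_n=\inf\{v:\bar F(v)\le z/N\}$. Then $\zeta_j^k\le z$ exactly when $T^k(Q+j)\ge v_n$. Also $\bar F(v_n)\le z/N\le p_n(0)$. Lemma 4.4(i) and (4.2) give $v_n\to1$, and Lemma 4.4(iii) then gives $Np_n(0)\to z$.

The variable $T^k(Q+j)$ depends only on families positioned within $C(1+\beta_n)=o(r/h)$ of $j$. It increases when families are added, because $K\ge0$. Hence $P(\zeta_j^k\le z)$ lies between $p_n(\sup a_n)$ and $p_n(\inf a_n)$, where the supremum and infimum are over a ball of radius $o(1)$ about $t_j$.

The convergence in Lemma 4.4(ii) is locally uniform, by monotonicity in $a$. Therefore

$$NP(\zeta_j^k\le z)=ze^{-\bar q(t_j)/\tau}+o(1)\quad\text{uniformly for bounded }t_j, \tag{4.7}$$

and, for large $n$,

$$NP(\zeta_j^k\le z)\le2ze^{-c|t_j|^\alpha}\quad\text{for }|t_j|\ge C. \tag{4.8}$$

*Step 3: Poisson convergence.* We use Theorem 2 of Arratia et al. (1989). It states the following. Let each indicator $I_i$ be independent of the collection of those outside a neighbourhood $B_i\ni i$. Then the total variation distance from $(I_i)$ to independent Poisson variables with the same means is at most

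$$4\sum_i\sum_{i'\in B_i}EI_i\,EI_{i'}+4\sum_i\sum_{i'\in B_i\setminus\{i\}}EI_iI_{i'} .$$

Apply this to the indicators that $\zeta_j^k$ falls in one of finitely many disjoint bounded intervals, for $t_j$ in a bounded set. Neighbours are indices whose cubes are within distance $C(1+\beta_n)$, of either colour.

The first sum is $O((1+\beta_n)^d/N)=o(1)$. In the second, the intensity is at most $\mu+C\Delta$, so the sum is $N\cdot o(1/N)$ by Lemma 4.4(iv). Each $t_j$ accounts for volume $1/N$. By (4.7), the point processes $\{(t_j,\zeta_j^k)\}$, one for each colour, therefore converge jointly to independent Poisson processes on $\mathbb R^d\times[0,\infty)$ with intensity $e^{-\bar q(t)/\tau}\,dt\,dz$.

Each limit has a unique point of least $z$, and its location has density proportional to $e^{-\bar q/\tau}$. By (4.8), for fixed $z$, the probability of a point with $\zeta_j^k\le z$ and $|t_j|>R$ is uniformly small for large $R$. A mode lies in a cube of least $\zeta_j^k$, and the cubes have diameter $o(r)$ on the original scale. This proves (i).

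In case (ii), it shows that the two rescaled bootstrap modes converge jointly to independent variables with law $G_{\tau(\beta)}$. So for bounded continuous $\varphi$, the first two moments of $E^*\varphi((\theta^*-\theta)/r)$ converge to $\int\varphi\,dG_{\tau(\beta)}$ and its square. This is the conditional convergence claimed.

*Step 4: the centerings in (ii).* Let $\beta=\infty$. Then $b$ is admissible, and

$$\log(1/nb^{d+2\alpha})\sim\log(1/nh^{d+2\alpha}).$$

So (i) applies at bandwidth $b$, where the scale (2.2) is asymptotic to $\beta_n^{-d/(2\alpha)}r=o(r)$. The kernel $K$ gives the assertion for $\hat\theta_b$. The kernel $K*K_{h/b}$ gives it for $\hat\theta_{h,b}$.

*Step 5: proof of (iii).* Apply Lemma 4.1(i) to $\hat f_b$. Since $b\ge h$ and $r\ge h$ for large $n$,

$$\sup_t\frac{|(\hat f_b-f_b)(x_n+rt)|}{r^\alpha(1+|t|)^\eta}=O_P\big(u\beta_n^{-d/2}(r/h)^\eta\big).$$

By (4.2), this is $o_P(1)$ if $\eta<\min(\alpha,cd^2)$. Also $\sup|\hat f_b-f_b|=o_P(1)$. So every subsequence has a further subsequence along which $\hat f_b$ satisfies (C) almost surely, with the same $x_n$, $c_n$ and $\bar q$. Apply (i) conditionally on the data.

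Finally, suppose $\bar q=q$. Condition (C) forces the maximizers of $g_n$ and of $g_n*K_h$ to be $x_n+o(r)$, because $h=o(r)$ and $q$ has its only minimum at zero. ∎

### 4.4 Proofs of the theorems

PROOF OF THEOREM 2.3. Proposition 4.3(i), with $g_n=f$, gives the limit of $\hat\theta_h$. Pass to a subsequence along which $\log(1+\beta_n)/u^2$ converges in $[0,\infty]$. If the limit is zero, use Proposition 4.3(ii). Otherwise use Proposition 4.3(iii): since $b=o(r)$, the density $f_b$ satisfies (C) with $x_n=\theta$, $c_n=f_0$ and limit $q$. This proves (i). It also shows that $\hat\theta_b=\theta+o_P(r)$ when $\beta=\infty$, which gives consistency.

If $\beta<\infty$, then $\tau(\beta)>1$, and $G_{\tau(\beta)}$ is $G_1$ dilated by $\tau(\beta)^{1/\alpha}$. The distance $\rho$ from $G_1$ to a translate of $G_{\tau(\beta)}$ is positive and continuous in the shift, and it tends to one as the shift tends to infinity. It is therefore bounded away from zero, which proves (ii).

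For the last assertion, put $\ell=\log(1/nh^{d+2\alpha})$. Then $(b/r)^{2\alpha}=C\beta_n^{2\alpha}\ell e^{-\ell}$. This tends to zero if $nb^{d+2\alpha}=\beta_n^{d+2\alpha}e^{-\ell}$ is bounded. ∎

For Remark 2.1(3), take $d=1$, $f(\theta+x)=f_0-x^4$ for small $x$, and $b=r$. Then $f_b$ satisfies (C) with

$$\bar q(t)=(q*K)(t)=t^4+6t^2\int y^2K(y)\,dy+\text{const}.$$

By Proposition 4.3(iii), the bootstrap limit is not a translate of $G_1$.

PROOF OF THEOREMS 2.1 AND 2.2. By Lemma 4.2, the conditions

$$D_n/s\to0\qquad\text{and}\qquad(\theta_h-\theta)/s\to0$$

hold automatically when $nh^{d+4}=O(1)$. The same lemma shows that (i)–(iii) of Theorem 2.2 follow from the criterion (2.1). In Theorem 2.1, (a) implies (b), with $C_n=\hat\theta_{h,b}-\theta_h+\theta$. The remaining assertions are checked in three cases.

*Case 1: $nh^{d+4}\to0$.* If $\beta<\infty$, then $b=o(r)$, and Theorem 2.3 excludes every centering.

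Let $\beta=\infty$. Under (A), Lemma 4.2 shows that $f_b$ satisfies (C) with $x_n=\theta_b$, $c_n=f_b(\theta_b)$ and limit $q$, for every $b\to0$. So, along a subsequence, either (ii) or (iii) of Proposition 4.3 applies. In both cases $J_n^*$ and $L_n^*$, rescaled by $r$, converge in probability to $G_1$. So do $J_n$ and $L_n$, since $\theta_h-\theta=o(h)=o(r)$.

*Case 2: $nh^{d+4}$ has a positive finite limit.* If $\beta<\infty$, Proposition 4.2 excludes every centering.

If $\beta=\infty$, apply Proposition 4.1(i) to the bandwidth pairs $(h,b)$ and $(b,0)$. It gives

$$|\hat\theta_{h,b}-\theta_{h,b}|+|\hat\theta_b-\theta_b|=O_P(\beta_n^{-(d+2)/2}s)=o_P(s). \tag{4.9}$$

Here $s\asymp h$. By Lemma 4.2 and Proposition 4.2, all four laws, rescaled by $h$, converge to $\Lambda(0)$.

*Case 3: $nh^{d+4}\to\infty$.* Proposition 4.1(ii) gives statement (a) of Theorem 2.1. It also shows that $\rho(L_n^*,J_n)\to0$ in probability exactly when $(\theta_h-\theta)/s\to0$. This completes the proof of Theorem 2.1.

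The same proposition shows that $\rho(J_n^*,J_n)\to0$ in probability if and only if

$$R_n:=(\hat\theta_{h,b}-\hat\theta_b-\theta_h+\theta)/s\to0\quad\text{in probability}.$$

If $\beta=\infty$, then (4.9) holds, and $R_n=D_n/s+o_P(1)$. It remains to show that $R_n$ does not tend to zero when $\beta<\infty$.

Suppose $0<\beta<\infty$. By Proposition 4.1(i), $H(R_n-D_n/s)$ differs by $o_P(1)$ from the centered version of

$$(nh^d)^{-1/2}\sum_{i=1}^n\Big\{\nabla\bar K_{\beta_n}\Big(\frac{\theta_{h,b}-X_i}h\Big)-\nabla K_{\beta_n}\Big(\frac{\theta_b-X_i}h\Big)\Big\}.$$

Since $\theta_{h,b}-\theta_b=o(h)$, Lindeberg's theorem gives a normal limit with covariance $f_0\int\nabla g\nabla g^\top$, where $g=K*K_\beta-K_\beta$. The Fourier transform of $K$ differs from one away from the origin, and that of $K_\beta$ is nonzero near the origin. So $g\neq0$, and the limit is nondegenerate. As $D_n$ is nonrandom, $R_n$ cannot tend to zero.

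Suppose $\beta=0$. Since $\hat\theta_{h,b}-\theta_{h,b}=O_P(s)$, convergence of $R_n$ would put $\hat\theta_b$ within $O_P(s)$ of a nonrandom sequence. Pass to a subsequence along which $nb^{d+4}$ converges in $[0,\infty]$, and apply Proposition 4.1, 4.2 or 4.3 at the admissible bandwidth $b$. Then $(\hat\theta_b-\theta_b)/s'$ has an atomless limit law, where $s'$ is as follows.

- If $nb^{d+4}\to\infty$, then $s'=(nb^{d+2})^{-1/2}$, and $s'/s=\beta_n^{-(d+2)/2}\to\infty$.
- If the limit is positive and finite, then $s'=b\asymp n^{-1/(d+4)}$.
- If $nb^{d+4}=e^{-\ell}\to0$, then $s'\asymp(nb^d\ell)^{-1/4}=n^{-1/(d+4)}(e^{\ell d/(d+4)}/\ell)^{1/4}$.

Because $nh^{d+4}\to\infty$, we have $s=o(n^{-1/(d+4)})$. So $s'/s\to\infty$ in all three cases, which is a contradiction. ∎

PROOF OF COROLLARY 2.1. The first nonvanishing derivative of $f$ at $\theta$ is negative and has even order $\alpha$, so (A′) holds. If $\alpha=2$, apply Theorem 2.2(ii). If $\alpha\ge4$, then $nh^{1+2\alpha}\to0$ and $nb^{1+2\alpha}=O(1)$, and Theorem 2.3 applies. ∎
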